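# The Price of Unbiasedness for Stochastic Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-level stochastic gradient methods can be randomised so that they estimate a posterior expectation without bias, while reading only a few data points on average. The analysis of the Multi-index Antithetic Stochastic Gradient Algorithm (MASGA) expands both the test function and the drift to second order, and it has been unclear how much of this smoothness the problem itself requires. We determine, up to constants, the smallest variance of an unbiased estimator with a given expected cost. The result covers all adaptive randomised algorithms, all data sizes, all temperatures up to one and all moduli of smoothness. For Lipschitz test functions and a posterior based on $m$ observations, $n\le m/2$ expected gradient evaluations give a variance of order $n^{-1}\log^2(m/n)$. At zero temperature, with unlimited data, we show that no multi-level scheme improves on the quadratic variance decay of MASGA. In that regime and in dimension one, we also give an integral test which decides, almost everywhere, whether a given test function can be estimated without bias at finite variance and cost. A generic continuously differentiable function fails this test.

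## 1 Introduction

Stochastic gradient algorithms make sampling and optimisation feasible on large data sets, because each step reads only a few observations. Their output is biased, and averaging independent runs does not remove the bias. This has led to a search for unbiased versions, whose limits are the subject of this paper.

Given data $\xi_1,\dots,\xi_m$, write $v_i=v(\cdot,\xi_i):\mathbb R^d\to\mathbb R$ and
$$V=\frac1m\sum_{i=1}^m v_i,\qquad \pi(dx)\propto\exp\Big(-\frac2{\beta^2}V(x)\Big)dx,\qquad \beta\in[0,1].\tag{1.1}$$
We want to estimate $(f,\pi):=\int f\,d\pi$. The choice $\beta^2=2/m$ gives a Bayesian posterior. For $\beta=0$, $\pi$ is the point mass at the minimiser $x^*$ of $V$. We also allow $m=\infty$. In that case the $\xi_i$ are i.i.d. with an unknown law, $V=\mathbb E v_1$, and all expectations include the randomness of the data.

Majka, Sabate-Vidales and Szpruch [11] introduced MASGA for this problem. Its correction term at batch size $s$ and step size $h$ costs $O(s/h)$ and has second moment $O(h^2/s^2)$ [11, Lemma 4.13]. The constants do not depend on $m$, and $\beta=0$ is allowed. From this bound they deduce a cost of order $\varepsilon^{-2}$ for accuracy $\varepsilon$, and they describe an unbiased version. The results are stated for Lipschitz $f$, and a remark suggests that smoothness of the drift can be dropped. The proofs use bounded second derivatives of both. We ask whether any algorithm can do with less smoothness, or do better with the same smoothness.

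**Variance–cost analysis.** An algorithm knows $f$, $m$ and $\beta$. It chooses pairs $(x,i)$ adaptively, possibly at random, and receives $\nabla v_i(x)$. After an almost surely finite number $\tau$ of such queries it returns a number $Z$.

The standard way to make $Z$ unbiased is due to McLeish [12] and Rhee and Glynn [15]. Let $Y_i$ be independent random variables with expected costs $C_i$ and $\sum_i\mathbb E|Y_i|<\infty$. Let $B_i$ be independent Bernoulli variables with means $p_i>0$, where $\sum_ip_i<\infty$. Compute $Y_i$ only if $B_i=1$. Then $Z=\sum_iB_iY_i/p_i$ satisfies
$$\mathbb EZ=\sum_i\mathbb EY_i,\qquad \mathbb V[Z]\le\sum_i\frac{\mathbb EY_i^2}{p_i},\qquad \mathbb E\tau=\sum_ip_iC_i.\tag{1.2}$$

**Motivational example.** Let $v(x,\xi)=(x-\xi)^2/2$, $\xi_i=\pm1$ and $\beta^2=2/m$. Then $\pi=\mathcal N(\bar\xi,1/m)$, where $\bar\xi$ is the data mean. The antithetic correction compares $f$ at the mean of $2t$ subsampled points with the average of $f$ at the means of the two halves.

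For smooth $f$ this correction has second moment $O(t^{-2})$, and (1.2) gives bounded variance at bounded cost. For $f(x)=|x|$ and $\bar\xi=0$ the second moment is of order $t^{-1}$. All $\log_2m$ levels then contribute equally, and the product of variance and cost is of order $\log^2m$.

This calculation concerns a single estimator. A general algorithm need not have levels, and it may decide when to stop by looking at the data. We show that, in the worst case, this freedom gains only a constant factor.

## 2 Main result

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(r)/r$ is nonincreasing and $\omega(1)=1$. Put $\Omega(r)=r\omega(r)$ and $\Omega(0)=0$. Then
$$\min(\lambda,\lambda^2)\,\Omega(r)\le\Omega(\lambda r)\le\max(\lambda,\lambda^2)\,\Omega(r),\qquad\lambda>0.\tag{2.1}$$
In particular, $r^2\le\Omega(r)\le r$ for $r\le1$.

**Assumptions 2.1.**

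i) Each $v_i$ is $\frac12$-strongly convex, $\nabla v_i$ is $2$-Lipschitz, and $|\nabla v_i(0)|\le2$.

ii) For each $x$ there is a symmetric matrix $\frac12I\le H_x\le2I$ such that $|\nabla V(y)-\nabla V(x)-H_x(y-x)|\le\Omega(|y-x|)$ for all $y$.

iii) The function $f$ is $1$-Lipschitz. For each $x$ there is a vector $Df(x)$ of length at most $1$ such that $|f(y)-f(x)-Df(x)\cdot(y-x)|\le\Omega(|y-x|)$ for all $y$.

For $\omega\equiv1$ the two expansions impose nothing: take $H_x=\frac54I$ and $Df=0$. The choice $\omega(r)=r$ corresponds to the bounded second derivatives used in [11].

Define
$$\mathcal V(n):=\sup_f\ \inf_{\mathcal A}\ \sup_{\text{inputs}}\ \mathbb V[Z].$$
Here $f$ and the inputs satisfy Assumptions 2.1. The infimum is over algorithms $\mathcal A$ with $\mathbb EZ=(f,\pi)$ and $\mathbb E\tau\le n$ on every input. Throughout, an integral is zero if its lower limit exceeds its upper limit.

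**Theorem 2.2.** *Let $2\le m\le\infty$, $\beta\in[0,1]$ and $r_*:=\max(\beta,m^{-1/2})$. For every modulus $\omega$ and every finite $n\in[1,m/2]$,*
$$\mathcal V(n)\asymp\frac1n\bigg(1+\int_{r_*}^{n^{-1/2}}\frac{\omega(r)}r\,dr\bigg)^2 .$$
*The constant in the lower bound is absolute. The constant in the upper bound depends only on $d$.*

For $\omega\equiv1$ and $\beta^2=2/m$ this reads $\mathcal V(n)\asymp n^{-1}\log^2(m/n)$. A biased estimator attains mean square error $O(1/n)$ in this case, so the squared logarithm is the price of unbiasedness. It arises for a Gaussian posterior with a Lipschitz test function. It also arises for the posterior mean when the drift is only Lipschitz.

For $\beta=0$ and $m=\infty$, the theorem says that $\mathcal V(n)$ is finite exactly when Dini's condition $\int_0^1\omega(r)r^{-1}dr<\infty$ holds.

Theorem 2.2 concerns the worst test function and the worst data. The next result treats each test function separately, at typical data. For $f:\mathbb R\to\mathbb R$ put
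$$[f]_r(x):=|f(x+r)+f(x-r)-2f(x)|,\qquad \mathcal D_f(x):=\int_0^1\frac{[f]_r(x)}{r^2}\,dr .$$

**Theorem 2.3.** *Let $d=1$, $\beta=0$ and $m=\infty$, and let $f$ be $1$-Lipschitz.*

a) *Let $v(x,\xi)=(x-\xi)^2/2$, with data $\pm1$ of mean $\theta$, so that $x^*=\theta$. Fix any algorithm. For almost every $\theta\in[-\frac12,\frac12]$ with $\mathcal D_f(\theta)=\infty$, the algorithm is biased, or has infinite variance, or has infinite expected cost.*

b) *There are an algorithm and a null set $\mathcal N\subset\mathbb R$ with the following properties. The algorithm is unbiased on every input satisfying Assumptions 2.1 i) and ii) with $\omega(r)=r$. Its variance and expected cost are finite whenever $\mathcal D_f(x^*)<\infty$ and $x^*\notin\mathcal N$.*

c) *For a residual set of $f\in C^1[-2,2]$, we have $\mathcal D_f=\infty$ almost everywhere on $[-\frac12,\frac12]$.*

**Further extensions.** Our lower bound also covers small nonzero bias and higher moments of the cost; see Theorem 3.1. It therefore limits the variance decay of every telescoping scheme, whatever its indices and couplings.

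**Corollary 2.4.** *In the model of Theorem 2.3 a), there are a Lipschitz function $f_1$, and a Lipschitz function $f_2$ with Lipschitz derivative, such that the following holds for $q=1,2$. Let $(\Delta_\ell)$ be a countable family of random variables, where $\Delta_\ell$ is computed with at most $C_\ell\ge1$ queries. Suppose that $\mathbb E\Delta_\ell^2\le M_\ell$ and $\sum_\ell\mathbb E\Delta_\ell=(f_q,\pi)$ for every $\theta$. Then*
$$\sum_\ell\sqrt{M_\ell\,C_\ell^{\,q}}=\infty .$$

In this model the gradient flow started from zero equals $(1-e^{-t})\theta$ at time $t$. After rescaling $f_q$, the corollary thus also applies to the finite-time targets of [11].

Take dyadic $s$ and $h$ with cost $s/h$, and let $\eta>0$. The case $q=2$ shows that the bound $(h/s)^2$ cannot be improved to $(h/s)^{2+\eta}$. The case $q=1$ shows that for Lipschitz $f$ even $(h/s)^{1+\eta}$ is impossible. Hence [11, Lemma 4.13] needs a smoothness hypothesis on $f$, such as the one used in its proof, and no change of estimator avoids this.

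**Literature review.** Blanchet and Glynn [3] debiased smooth functions of means and solutions of stochastic programs by antithetic randomisation. Antithetic couplings of stochastic gradient chains appear in [6, 11]. Strathmann, Sejdinovic and Girolami [20] proposed debiasing posterior expectations by subsampling. Asi, Carmon, Jambulapati, Jin and Sidford [1] estimate the minimiser of a Lipschitz strongly convex function with bias $\delta$, variance $O(\log\delta^{-1})$ and expected cost $O(\log\delta^{-1})$. Our upper bound in Theorem 2.2 combines these ideas, and Theorem 3.1 shows that the product of the two bounds in [1] is optimal.

The lower bounds in [4, 5, 9, 14] concern approximate sampling. Kahalé [10] bounds the product of variance and cost within a class of multi-level estimators. Jacob and Thiery [8] study the existence of nonnegative unbiased estimators. For arbitrary sequential unbiased estimators, the classical tools are the Cramér–Rao inequality of Wolfowitz [21] and its higher-order version due to Seth [17]. The former gives only the order $1/n$ here.

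Closest in method are the results of Nacu and Peres [13] and of Holtz, Nazarov and Peres [7]. They relate the smoothness of a function of a coin's bias to the tail of the number of tosses needed to simulate it with $\{0,1\}$-valued output. Like them, we use the smoothness of the likelihood of a bounded number of tosses. We allow unbounded output, and we add the contributions of all scales, which identifies the logarithms. The treatment of exceptional sets in Theorem 2.3 uses the Marcinkiewicz integral, in the manner of Stein and Zygmund [19].

Section 3 contains the lower bound and Section 4 the matching estimator. Theorem 2.3 is proved in Section 5. The proofs of four lemmas are collected in the appendices. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 General setting for the lower bound

Given a function $g:\mathbb R\to\mathbb R$ with Lipschitz constant at most $\frac12$, consider two one-dimensional models with data in $\{-1,1\}$:

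- **(A)** $v(x,\xi)=(x-\xi)^2/2$ and $f=g$.
- **(B)** $\partial_xv(x,\xi)=(\mathrm{id}+g)^{-1}(x)-\xi$ and $f(x)=x$.

In both models $f(x^*)=G(\bar\xi)$, where $G=g$ in (A) and $G=\mathrm{id}+g$ in (B). For $m=\infty$, $\bar\xi$ denotes the mean of the data law. Adding $\frac12(x_2^2+\dots+x_d^2)$ to $v$ embeds the models in dimension $d$.

**Theorem 3.1.** *For every modulus $\omega$ and every $q\ge1$ there is a function $g$ such that (A) and (B) satisfy Assumptions 2.1, and the following holds in each model.*

*Let $n\ge1$ and $\delta\in[0,1]$. Suppose that on every input an algorithm has bias at most $\Omega(\delta)$, variance at most $\sigma^2$, and $\mathbb E\tau^q\le n^q$. Then, with $\bar r=\max(r_*,\delta)$,*
$$\sigma+n^{-1/2}\ge c\,n^{-q/2}\int_{\bar r}^{n^{-1/2}}\frac{\omega(r)}{r^q}\,dr,\tag{3.1}$$
*where $c$ depends only on $q$.*

For example, take (B) with $\omega\equiv1$, $q=1$, $\beta=0$ and $m=\infty$. For small $\delta$, an estimator of the minimiser with bias $\delta$ and expected cost $n\le1/\delta$ must have $n\sigma^2\ge c\log^2\delta^{-1}$. This matches [1].

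We now set up the proof. Under $\mathbb P_\theta$, let the data be i.i.d. signs with mean $\theta\in[-\frac12,\frac12]$. We may assume that a query $(x,i)$ reveals $\xi_i$ itself. Let $N\le\tau$ be the number of distinct signs revealed, of which $N_+$ are positive and $N_-$ negative.

The signs, listed in the order in which they are revealed, are i.i.d. Given the algorithm's own randomness, $N$ is a stopping time for them. Hence the law of the whole run under $\mathbb P_\theta$ has density
$$p_\theta=(1+\theta)^{N_+}(1-\theta)^{N_-}$$
with respect to its law under $\mathbb P_0$. Put
$$S_\theta=N_+-N_--N\theta,\qquad R_\theta=|S_\theta|+\sqrt N .$$
Under $\mathbb P_\theta$, $S_\theta$ is a stopped martingale with increments bounded by $2$. The Burkholder–Davis–Gundy inequality gives
$$\mathbb E_\theta R_\theta^{2q}\le C_q\,\mathbb E_\theta N^q.\tag{3.2}$$

The following lemma is the main tool. It says that oscillations of $\mathbb E_\theta Z$ at scale $r$ are produced mostly by runs with $R_\theta\gtrsim1/r$.

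**Lemma 3.2.** *Let finitely many points $\theta_l\in[-\frac12,\frac12]$ lie in an interval of length $r$. Let $K\ge1$, and suppose that $\sum_l\lambda_l\theta_l^k=0$ for $0\le k<K$. If $Z$ is integrable under each $\mathbb P_{\theta_l}$, then for every $z\in\mathbb R$,*
$$\Big|\sum_l\lambda_l\mathbb E_{\theta_l}Z\Big|\le C_K\Big(\sum_l|\lambda_l|\Big)\sum_l\mathbb E_{\theta_l}\big[|Z-z|\min(1,rR_{\theta_l})^K\big].$$

We apply it to a function that oscillates at every scale near every point of a Cantor set. Let $K=\lfloor q\rfloor+1\ge2$ and $r_j=4^{-j}$. For a sequence of signs $(\epsilon_j)_{j\ge1}$ put
$$\Theta=\sum_{j\ge1}\epsilon_jr_j,\qquad\chi_j=\epsilon_j\epsilon_{j+1}\cdots\epsilon_{j+K-1}.$$

**Lemma 3.3.** *There are $\alpha=\alpha(K)>0$ and a $\frac12$-Lipschitz function $g$ such that (A) and (B) satisfy Assumptions 2.1 and, for all sign sequences,*
$$g(\Theta)=\alpha\sum_{j\ge1}\Omega(r_j)\chi_j.\tag{3.3}$$

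*Proof of Theorem 3.1.* We may assume that $\bar r<n^{-1/2}$.

*Step 1: reduction to estimating $G(\theta)$.* Let $\beta>0$ and $X\sim\pi$. Integration by parts gives $\mathbb EV'(X)=0$ and $\mathbb E[(X-x^*)V'(X)]=\beta^2/2$. The second identity implies $\mathbb E|X-x^*|^2\le\beta^2$, so $\mathbb E\,\Omega(|X-x^*|)\le2\Omega(\beta)$ by (2.1). The first identity and Assumption ii) then give $|\mathbb EX-x^*|\le4\Omega(\beta)$. By Assumption iii),
$$|(f,\pi)-G(\bar\xi)|\le6\Omega(\beta).$$
This bound also holds for $\beta=0$.

Next, $\mathbb E_\theta\bar\xi=\theta$ and $\mathbb E_\theta|\bar\xi-\theta|^2\le1/m$. Expanding $g$ at $\theta$ gives $|\mathbb E_\theta G(\bar\xi)-G(\theta)|\le2\Omega(m^{-1/2})$. Writing $h(\theta)=\mathbb E_\theta Z$, we obtain
$$|h(\theta)-G(\theta)|\le9\,\Omega(\bar r),\qquad\big(\mathbb E_\theta|Z-G(\theta)|^2\big)^{1/2}\le\sigma+C\bar r.\tag{3.4}$$

*Step 2: one scale.* Let the $\epsilon_j$ be independent and uniform, and run the algorithm under $\mathbb P_\Theta$. Write $\mathbb E$ for the joint expectation and $R=R_\Theta$.

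The $\chi_j$ are orthonormal, and they are orthogonal to $\Theta$ because $K\ge2$. Hence $\mathbb E[\chi_jG(\Theta)]=\alpha\Omega(r_j)$. Let $C_1=\max(1,18/\alpha)$. If $r_j\ge C_1\bar r$, then (3.4) and (2.1) give
$$\mathbb E[\chi_jh(\Theta)]\ge\tfrac12\alpha\,\Omega(r_j).$$

Now condition on all signs except $\epsilon_j,\dots,\epsilon_{j+K-1}$. The $2^K$ remaining values of $\Theta$ lie in an interval of length $3r_j$. The weights $2^{-K}\chi_j$ annihilate polynomials of degree less than $K$. Apply Lemma 3.2 with $z$ equal to the value of $G$ at one of these points, and average over the conditioning. Since $G$ is $2$-Lipschitz, we get
$$\Omega(r_j)\le C\,\mathbb E\Big[\big(|Z-G(\Theta)|+6r_j\big)\min(1,r_jR)^K\Big]\qquad\text{if }r_j\ge C_1\bar r.\tag{3.5}$$

*Step 3: summing the scales.* Since $K>q$, splitting at $r_j=1/R$ leaves two geometric series, and
$$\sum_jr_j^{-q}\min(1,r_jR)^K\le CR^q.\tag{3.6}$$
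Let $\mathcal J=\{j\ge1:C_1\bar r\le r_j\le n^{-1/2}\}$. Multiply (3.5) by $r_j^{-q}$ and sum over $\mathcal J$. By (3.6), the Cauchy–Schwarz inequality, (3.2) and (3.4),
$$\sum_{j\in\mathcal J}\frac{\Omega(r_j)}{r_j^q}\le C\,\mathbb E\big[(|Z-G(\Theta)|+n^{-1/2})R^q\big]\le C(\sigma+n^{-1/2})\,n^{q/2}.$$

By (2.1), $\Omega(r)r^{-q}$ changes by a bounded factor when $r$ does. If $\mathcal J$ is nonempty, the integral in (3.1) is therefore at most $C$ times the sum on the left. If $\mathcal J$ is empty, then $n^{-1/2}\le4C_1\bar r$, so the integral is at most $Cn^{(q-1)/2}$. In both cases (3.1) follows. ∎

*Proof of the lower bound in Theorem 2.2.* By Theorem 3.1 with $q=1$ and $\delta=0$, it suffices to show that $\mathcal V(n)\ge c/n$.

Take the potential of (A) with $f(x)=x$, and an admissible algorithm with variance at most $\sigma^2$. Then $\mathbb E_\theta Z=\theta$ and $\mathbb E_\theta(Z-\theta)^2\le\sigma^2+1/m$. Lemma 3.2 with $K=1$, the points $0$ and $r$, and $z=0$ gives
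$$r\le Cr\sqrt n\,\big(\sqrt{\sigma^2+1/m}+r\big).$$
Letting $r\to0$ yields $\sigma^2+1/m\ge c/n$. This settles the case $m=\infty$.

If $m$ is finite, then under $\mathbb P_0$ the unrevealed signs are independent and uniform given the run. Therefore
$$\sigma^2\ge\mathbb E_0(Z-\bar\xi)^2\ge\frac{\mathbb E_0(m-N)}{m^2}\ge\frac1{2m},$$
and so $3\sigma^2\ge c/n$. ∎

*Proof of Corollary 2.4.* Let $f_q$ be the function $g$ of Theorem 3.1 for $\omega(r)=r^{q-1}$. Suppose that the sum is finite. Choose one index with probability $p_\ell\propto\sqrt{M_\ell/C_\ell^q}$ and return $\Delta_\ell/p_\ell$. This estimator is unbiased, and its variance and $\mathbb E\tau^q$ are bounded uniformly in $\theta$. That contradicts (3.1), in which the integral diverges. ∎

**Remark 3.4.** Bounded unbiased estimators are more expensive. Suppose that $|Z|$ is bounded by a fixed constant. Sum (3.5) using (3.6) with $q=2$, and use $\mathbb ER^2\le C\,\mathbb E\tau$. This gives $1+\sup\mathbb E\tau\ge c\int_{r_*}^1\omega(r)r^{-2}dr$. For a posterior, the expected cost is therefore at least of order $\sqrt m$ when $\omega\equiv1$, and at least of order $\log m$ even when $\omega(r)=r$.

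## 4 Analysis of the antithetic estimator

Let $I_0,I_1,\dots$ be independent uniform indices, or fresh indices if $m=\infty$. Consider the chain
$$x_0=0,\qquad x_{k+1}=x_k-\eta_k\nabla v_{I_k}(x_k),\qquad\eta_k=\frac4{k+8}.\tag{4.1}$$
Let $x^+$ and $x^-$ be the copies of this chain driven by $I_0,I_2,\dots$ and by $I_1,I_3,\dots$ respectively. Define
$$\Delta_t(f)=f(x_{2t})-\tfrac12\big(f(x_t^+)+f(x_t^-)\big).$$
This costs $4t$ queries and has mean $\mathbb Ef(x_{2t})-\mathbb Ef(x_t)$.

**Lemma 4.1.** *Under Assumptions 2.1, there are absolute constants $c$ and $C$ such that for all $t\ge1$,*
$$\mathbb E\exp\big(c\,t|x_t-x^*|^2\big)\le2,\qquad\|\Delta_t(f)\|_2\le C\,\Omega(t^{-1/2}).$$

Once $t$ reaches $r_*^{-2}$, a single further term removes all the remaining bias.

**Lemma 4.2.** *Let Assumptions 2.1 hold and let $r_*>0$. There is an estimator $W$ with $\mathbb EW=(f,\pi)$ and $\|W-f(x^*)\|_2\le Cr_*$, whose expected cost is at most $Cr_*^{-2}$. Here $C$ depends only on $d$.*

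*Proof of the upper bound in Theorem 2.2.* Denote the integral in the theorem by $\mathcal I$. We may assume it is finite. Let $t_j=2^j\lceil n\rceil$. If $t_0\ge r_*^{-2}$, average $\lceil t_0r_*^2\rceil$ independent copies of $W$. This gives variance at most $C/n$ at expected cost at most $Cn$.

Otherwise, let $J$ be the first index with $t_J\ge r_*^{-2}$, and put $J=\infty$ if $r_*=0$. For $0\le j<J$ let $Y_j=\Delta_{t_j}(f)$ and $\gamma_j=\omega(t_j^{-1/2})$. If $J$ is finite, let $Y_J=W-f(x_{t_J})$ and $\gamma_J=1$. All terms are computed independently.

By the two lemmas, $\|Y_j\|_2\le C\gamma_jt_j^{-1/2}$, and $Y_j$ has expected cost at most $Ct_j$. Moreover,
$$\mathbb Ef(x_{t_0})+\sum_j\mathbb EY_j=(f,\pi),\qquad S:=1+\sum_j\gamma_j\le C(1+\mathcal I).$$
Take $p_j=2^{-j}\gamma_j/S$ and $Z=f(x_{t_0})+\sum_jB_jY_j/p_j$. By (1.2), $Z$ is unbiased, $\mathbb V[Z]\le CS^2/n$ and $\mathbb E\tau\le Cn$.

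In both cases the expected cost is at most $C_0n$ for some constant $C_0\ge1$. To bring it down to $n$ when $n\ge C_0$, use the construction with $n/C_0$ in place of $n$. This increases $\mathcal I$ by at most a constant. When $n<C_0$, take the estimator $Z$ for $n=1$ and return $f(0)+C_0B(Z-f(0))$, where $B$ is Bernoulli with mean $1/C_0$. Since $|(f,\pi)-f(0)|\le C$, the variance bound is preserved. ∎

## 5 Analysis of individual test functions

For a nonempty compact set $F\subset\mathbb R$, let $d_F(y)$ be the distance from $y$ to $F$, and let $\bar y$ be the leftmost nearest point of $F$.

### 5.1 Proof of Theorem 2.3 a)

Consider the set of $\theta\in[-\frac12,\frac12]$ at which the algorithm is unbiased with finite variance and finite expected cost. This set is measurable. Up to a null set, it is a countable union of compact sets $F$, on each of which $\mathbb E_\theta Z^2$ and $\mathbb E_\theta\tau$ are bounded by some $M$. It suffices to show that $\int_F\mathcal D_f<\infty$ for each such $F$.

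For $x\in F$ put $Q(x,r)=\mathbb E_x[|Z|\min(1,rR_x)^2]$. By (3.2),
$$\int_0^\infty Q(x,r)\frac{dr}{r^2}=2\,\mathbb E_x\big[|Z|R_x\big]\le CM.\tag{5.1}$$
Let $\theta\in F$ and $r\in(0,1]$. Write $y_\pm=\theta\pm r$ and $d_\pm=d_F(y_\pm)$. We claim that
$$[f]_r(\theta)\le4(d_++d_-)+C\big(Q(\theta,r)+Q(\bar y_+,r)+Q(\bar y_-,r)\big).\tag{5.2}$$

If $d_+$ or $d_-$ exceeds $r/2$, this follows from $[f]_r\le2r$. Otherwise put $\lambda_\pm=r/|\bar y_\pm-\theta|\le2$. The expression
$$\lambda_+\big(f(\bar y_+)-f(\theta)\big)+\lambda_-\big(f(\bar y_-)-f(\theta)\big)$$
differs from $f(y_+)+f(y_-)-2f(\theta)$ by at most $2(d_++d_-)$. It vanishes for affine $f$. It involves only points of $F$, where $f(x)=\mathbb E_xZ$. Lemma 3.2 with $K=2$ and $z=0$ now gives (5.2).

Integrate (5.2) against $r^{-2}\,dr\,d\theta$ over $r\in(0,1]$ and $\theta\in F$. After the substitutions $y=\theta\pm r$, the three terms involving $Q$ contribute at most $CM$, by (5.1). The other terms contribute at most
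$$4\int_{-2}^2d_F(y)\int_{|\theta-y|\ge d_F(y)}\frac{d\theta}{|\theta-y|^2}\,dy\le32 .\qquad∎$$

### 5.2 Proof of Theorem 2.3 b)

We split $f$ into smooth localised pieces. We then estimate each piece in a way that is cheap when $x^*$ is far from its support. Note that $|x^*|\le4$.

*Step 1: decomposition.* In this subsection $r_j=2^{-j}$. For $j\ge1$ let $b_j(x)=r_j^{-2}\int_0^{2r_j}[f]_s(x)\,ds$. Then
$$b_j\le4,\qquad|b_j(x)-b_j(y)|\le\frac{8|x-y|}{r_j},\qquad\sum_{j\ge1}b_j\le C\,\mathcal D_f.\tag{5.3}$$

Let $\varphi$ be a smooth even probability density supported in $[-1,1]$, and let $\varphi_r=r^{-1}\varphi(\cdot/r)$. Put $u_j=f*(\varphi_{r_j}-\varphi_{2r_j})$. This kernel and its fourth derivative are even and have integral zero. Hence
$$|u_j|+r_j^4|u_j^{(4)}|\le Cr_jb_j .$$

Choose $\kappa\in C_c^\infty(-1,1)$ whose integer translates sum to one. Consider indices $I=(j,z)$ with $j\ge1$ and $z\in r_j\mathbb Z\cap[-5,5]$. For such an index write $r=r_j$ and
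$$f_I(x)=u_j(x)\,\kappa\Big(\frac{x-z}r\Big),\qquad c_I=\frac1r\int_{z-r}^{z+r}b_j\le8,\qquad\rho_I=1+\frac{|x^*-z|}r .$$
Then $f=f*\varphi+\sum_If_I$ on $[-4,4]$. On $[-1,1]$ we have the Sobolev inequality $\|u\|_{C^2}\le C(\|u\|_{L^1}+\|u^{(4)}\|_{L^1})$. Rescaling it gives
$$\|f_I^{(l)}\|_\infty\le Cc_Ir^{1-l},\qquad l=0,1,2.\tag{5.4}$$
The function $f*\varphi$ has bounded first and second derivatives, so Theorem 2.2 provides an unbiased estimator for it with bounded variance and cost. We discard the indices with $c_I=0$.

*Step 2: one piece.* Fix $I$, write $\rho=\rho_I$, and let $t_i=2^ir^{-2}$. Lemma 4.1 with $\omega(s)=s$, together with (5.4), gives $\|\Delta_{t_i}(f_I)\|_2\le Cc_Ir2^{-i}$.

If $\rho\ge3$, this difference vanishes unless one of the three chains ends at distance at least $\rho r/3$ from $x^*$. By Markov's inequality for fourth moments, that has probability at most $C4^{-i}\rho^{-4}$. Since $|f_I|\le Cc_Ir$, in all cases
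$$\|\Delta_{t_i}(f_I)\|_2\le Cc_Ir2^{-i}\rho^{-2}.$$
In the same way, $\|f_I(x_{t_0})\|_2\le Cc_Ir\rho^{-2}$. Add to $f_I(x_{t_0})$ the randomised sum (1.2) of these differences, with $p_i=2^{-3i/2}$. The result $T_I$ has expected cost at most $Cr^{-2}$, and
$$\mathbb ET_I=f_I(x^*),\qquad\|T_I\|_2\le Cc_Ir\rho^{-2}.\tag{5.5}$$

*Step 3: screening.* For $k=j,j-1,\dots,1$ in turn, run a fresh copy of (4.1) for $4^{j-k}$ steps. Its output $y_k$ satisfies $\|y_k-x^*\|_4\le C2^kr$. Stop at the first $k$ with $|y_k-z|>2^{5k/3}r$, and call this index $L$. If there is no such $k$, put $L=0$.

Then, with probability $4^{-L}$, compute an independent $T_I$ and return $\hat f_I=4^LT_I$. Otherwise return $\hat f_I=0$. Thus
$$\mathbb E\hat f_I=f_I(x^*),\qquad\mathbb E|\hat f_I|=\mathbb E|T_I|,\qquad\mathbb E\hat f_I^2=\mathbb E[4^L]\,\mathbb ET_I^2,$$
and the expected cost is at most $Cr^{-2}\,\mathbb E4^{-L}$. We claim that
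$$\mathbb E4^L\le C\rho^{6/5},\qquad\mathbb E4^{-L}\le C\rho^{-6/5}.\tag{5.6}$$

If $2^{5k/3}\ge2\rho$, stopping at $k$ requires $|y_k-x^*|\ge2^{5k/3}r/2$. This has probability at most $C2^{-8k/3}$. Hence $\mathbb E4^L\le(2\rho)^{6/5}+C\sum_k2^{-2k/3}$, which proves the first bound.

For the second bound, let $k_0$ be the largest integer with $2^{5k_0/3}\le\rho/10$. We may assume $k_0\ge1$, since otherwise $\rho$ is bounded. We have $k_0\le j$, because $\rho\le10\cdot2^j$. For $1\le k\le k_0$, the event $L=k-1$ requires $|y_k-x^*|\ge\rho r/2$. This has probability at most $C16^k\rho^{-4}$. Therefore
$$\mathbb E4^{-L}\le4^{-k_0}+C4^{k_0}\rho^{-4}\le C\rho^{-6/5}.$$

*Step 4: summation.* Combine independent estimators $\hat f_I$ by (1.2), with $p_I=c_Ir^2/8$. There are $O(2^j)$ indices at level $j$, so $\sum_Ip_I<\infty$. By (5.5), $\sum_I\mathbb E|\hat f_I|<\infty$. The algorithm therefore halts and is unbiased on every input.

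By (5.5) and (5.6), its variance and expected cost are both at most $C+C\sum_Ic_I\rho_I^{-6/5}$. This is at most $C+C\Sigma(x^*)$, where
$$\Sigma(\theta)=\sum_{j\ge1}\int_{-6}^6\frac{b_j(y)}{r_j}\Big(1+\frac{|\theta-y|}{r_j}\Big)^{-6/5}dy .$$

Let $F=\{\theta\in[-4,4]:\mathcal D_f(\theta)\le M\}$. It is compact by Fatou's lemma, and we may assume it is nonempty. By (5.3), $b_j(y)\le b_j(\bar y)+8\min(1,d_F(y)/r_j)$. Integrating first in $\theta$, we obtain
$$\int_F\Sigma\le C\int_{-6}^6\sum_j\bigg[b_j(\bar y)+\min\Big(1,\frac{d_F(y)}{r_j}\Big)\Big(1+\frac{d_F(y)}{r_j}\Big)^{-1/5}\bigg]dy\le C(M+1).$$
In the last step, the first terms sum to at most $CM$ by (5.3), and the second terms are bounded by two geometric series. Hence $\Sigma$ is finite almost everywhere on $F$. Letting $M$ run through the integers completes the proof. ∎

### 5.3 Proof of Theorem 2.3 c)

Rudin [16] proved that there is a bounded analytic function $\Phi$ on the unit disc such that $\int_0^1|\Phi'(ae^{i\theta})|\,da=\infty$ for almost every $\theta$. We may take $\Phi(0)=0$. Then $U(\theta)=\int_0^\theta\Phi(e^{is})\,ds$ is periodic and Lipschitz.

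Let $P_a$ be the Poisson kernel. Its second derivative is even, has integral zero, and satisfies $|P_a''(s)|\le C(1-a+|s|)^{-3}$ for $|s|\le\pi$. Since $\partial_\theta\Phi(ae^{i\theta})=(U*P_a'')(\theta)$, we get
$$\int_0^1a\,|\Phi'(ae^{i\theta})|\,da\le C\int_0^\pi\frac{[U]_s(\theta)}{s^2}\,ds .$$
Hence $\mathcal D_U=\infty$ almost everywhere.

For $\gamma\in[0,\pi)$ let $u_\gamma=\operatorname{Re}(e^{i\gamma}U)$. The function $U$ is a linear combination of any two of these. So the uncountably many sets $\{\mathcal D_{u_\gamma}<\infty\}$ have pairwise null intersections, and one of them is null. This gives a real Lipschitz function $u$ with $\mathcal D_u=\infty$ almost everywhere.

Let $A_M$ be the set of continuous $f$ on $[-2,2]$ for which $\{\theta\in[-\frac12,\frac12]:\mathcal D_f(\theta)\le M\}$ has measure at least $1/M$. It is closed under uniform limits. Indeed, along a uniformly convergent sequence, the limit superior of these sets has measure at least $1/M$, and Fatou's lemma applies at each of its points.

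Suppose that $A_M$ contains a ball of $C^1[-2,2]$. We may assume the ball is centred at a smooth function $f_0$. For a small fixed $\eta>0$, it contains $f_0+\eta\,u*\varphi_r$ for all $r\in(0,1]$. Letting $r\to0$ gives $f_0+\eta u\in A_M$. This is impossible, since $\mathcal D_{f_0}$ is finite everywhere. Thus each $A_M\cap C^1[-2,2]$ is closed and nowhere dense, and the union over integers $M$ is meagre. ∎

## 6 Appendix: Proofs for the lower bound

*Proof of Lemma 3.2.* Since $\sum_l\lambda_l=0$, the sum to be bounded equals $\mathbb E_0[(Z-z)\sum_l\lambda_lp_{\theta_l}]$. It therefore suffices to show, for each run, that
$$\Big|\sum_l\lambda_lp_{\theta_l}\Big|\le C_K\Big(\sum_l|\lambda_l|\Big)\sum_lp_{\theta_l}\min(1,rR_{\theta_l})^K.\tag{6.1}$$
This is clear if $N=0$, or if $rR_{\theta_l}>1$ for every $l$.

Otherwise fix $l$ with $rR\le1$, where $R=R_{\theta_l}\ge1$. For $\theta$ in the convex hull of the points, $|S_\theta|\le|S_{\theta_l}|+rN\le R$. It follows that
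$$|\partial_\theta\log p_\theta|=\frac{|S_\theta|}{1-\theta^2}\le\frac43R,\qquad|\partial_\theta^k\log p_\theta|\le C_kN\le C_kR^k\quad(k\ge2).$$
Hence $p_\theta\le e^{4/3}p_{\theta_l}$ and $|\partial_\theta^Kp_\theta|\le C_KR^Kp_{\theta_l}$ on the convex hull. Expand $p_\theta$ at $\theta_l$ to order $K-1$. The weights annihilate the Taylor polynomial, and the remainder is at most $C_K(rR)^Kp_{\theta_l}$. This proves (6.1). ∎

*Proof of Lemma 3.3.* Let $\mathcal C\subset[-\frac13,\frac13]$ be the compact set of values of $\Theta$. Suppose that two sign sequences first differ at position $i$. The corresponding points are then at least $r_i$ apart, and their values of $\chi_j$ agree for $j\le i-K$. So (3.3) defines $g$ on $\mathcal C$, and (2.1) gives
$$|g(x)-g(y)|\le C_K\alpha\,\Omega(|x-y|),\qquad x,y\in\mathcal C.\tag{6.2}$$

On each bounded gap $(a,a+\ell)$ of $\mathcal C$, set
$$g(a+s\ell)=g(a)+\big(g(a+\ell)-g(a)\big)(3s^2-2s^3),\qquad0<s<1 .$$
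Extend $g$ by constants on the two unbounded gaps. Put $Dg=g'$ off $\mathcal C$ and $Dg=0$ on $\mathcal C$.

In a gap of length $\ell$ we have $|g''|\le C\alpha\,\omega(\ell)/\ell$. Since $\omega(r)/r$ is nonincreasing, any $x$ and $y$ in the same closed gap satisfy
$$|Dg(x)-Dg(y)|\le C\alpha\,\omega(|x-y|),\qquad|g(y)-g(x)-Dg(x)(y-x)|\le C\alpha\,\Omega(|x-y|).$$
For general $x$ and $y$, cut the interval between them at its first and last points in $\mathcal C$, where $Dg$ vanishes. Use these bounds on the two outer pieces and (6.2) on the middle piece. Both bounds then hold for all $x$ and $y$, with a larger constant.

In particular, $|g|$, $|Dg|$ and the Lipschitz constant of $g$ are at most $C\alpha$. For small $\alpha$ they are at most $\frac12$, and (A) satisfies Assumptions 2.1.

For (B), let $G=\mathrm{id}+g$ and $\phi=G^{-1}$. The difference quotients of $\phi$ lie in $[\frac23,2]$ and $|\phi(0)|\le1$, which gives i). For $x=G(s)$ and $y=G(t)$, put $H_x=1/(1+Dg(s))$. Then
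$$|\phi(y)-\phi(x)-H_x(y-x)|\le2C\alpha\,\Omega(|t-s|)\le8C\alpha\,\Omega(|y-x|).$$
This gives ii) for small $\alpha$, and iii) is trivial. ∎

## 7 Appendix: Proofs for the antithetic estimator

*Proof of Lemma 4.1.* Let $e_k=x_k-x^*$. We have $|x^*|\le4$ and $|\nabla v_i(x^*)|\le10$. Since $\eta_k\le\frac12$, each map $x\mapsto x-\eta_k\nabla v_i(x)$ is $(1-\eta_k/2)$-Lipschitz. By induction $|e_k|\le20$, so all gradients along the chain are bounded by $50$. Therefore
$$\mathbb E|e_{k+1}|^2\le(1-\eta_k)\mathbb E|e_k|^2+C\eta_k^2,$$
which gives $\mathbb E|e_k|^2\le C/(k+8)$. We also have
$$\prod_{l=k+1}^{t-1}\Big(1-\frac{\eta_l}2\Big)=\frac{(k+7)(k+8)}{(t+6)(t+7)}\le C\,\frac{(k+1)^2}{t^2}.\tag{7.1}$$
Thus changing one index $I_k$ moves $x_t$ by at most $C/t$. McDiarmid's inequality gives $\mathbb P(|e_t|>\mathbb E|e_t|+s)\le e^{-cts^2}$, and the first assertion follows.

Let $H=H_{x^*}$ and $s_k=(k+1)^{-1/2}$. Write
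$$\nabla v_{I_k}(x_k)=He_k+\zeta_k+\mu_k+\rho_k,\qquad\zeta_k=\nabla v_{I_k}(x^*),\qquad\rho_k=\nabla V(x_k)-He_k .$$
The remaining term $\mu_k$ is centred given the past, and $|\mu_k|\le4|e_k|$. The first assertion and (2.1) give $\|\mu_k\|_2\le Cs_k$ and $\|\rho_k\|_2\le C\Omega(s_k)$. The same decomposition holds for the chains $x^\pm$.

Put $\Psi_k=x_{2k}-\frac12(x_k^++x_k^-)$. Both $\eta_{2k}$ and $\eta_{2k+1}$ equal $\eta_k/2+O(s_k^4)$, and $e_{2k+1}=e_{2k}+O(s_k^2)$. Compare two fine steps with the average of the two coarse steps. The terms $\zeta_{2k}$ and $\zeta_{2k+1}$ cancel up to $O(s_k^4)$, which leaves
$$\Psi_{k+1}=(I-\eta_kH)\Psi_k+\Xi_k+\Upsilon_k .$$
Here $\Xi_k$ collects the $\mu$-terms. It is a martingale difference with $\|\Xi_k\|_2\le Cs_k^3$. Since $s_k^2\le\Omega(s_k)$, the rest satisfies $\|\Upsilon_k\|_2\le Cs_k^2\Omega(s_k)$.

Now use $\Psi_0=0$, the bound (7.1), and $\Omega(s_k)\le\frac t{k+1}\Omega(t^{-1/2})$. We obtain
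$$\|\Psi_t\|_2\le C\Big(\sum_{k<t}\frac{k+1}{t^4}\Big)^{1/2}+C\sum_{k<t}\frac{\Omega(t^{-1/2})}t\le C\,\Omega(t^{-1/2}).$$
Finally, Assumption iii) at $x^*$ shows that $\Delta_t(f)-Df(x^*)\cdot\Psi_t$ has $L^2$ norm at most $C\Omega(t^{-1/2})$. ∎

*Proof of Lemma 4.2.* We combine the Poisson estimator [2] with the debiasing of self-normalised importance sampling [18].

*Step 1: a local estimator.* Let $\beta>0$. Suppose we are given a point $y$, a number $\Lambda\ge1$, and an unbiased estimator $\Gamma$ of $\nabla V$ with $|\Gamma(y+\beta u)|\le\beta\Lambda(1+|u|)$ for all $u$. Put $a=|y-x^*|/\beta$. We construct $W_y$, using on average at most $C\Lambda^2$ evaluations of $\Gamma$, such that
$$\mathbb EW_y=(f,\pi),\qquad\|W_y-f(y)\|_2\le C\beta e^{Ca^2}.\tag{7.2}$$

The function $U(u)=2\beta^{-2}(V(y+\beta u)-V(y))$ satisfies
$$\tfrac14|u|^2-\tfrac52a^2\le U(u)\le4|u|^2+4a^2 .$$
Draw $u\sim\mathcal N(0,4I)$. Then draw a Poisson variable $M$ with mean $\lambda=A\Lambda^2(1+|u|)^2$, where $A\ge4$ is a large absolute constant. With independent uniform $s_l\in[0,1]$ and independent evaluations of $\Gamma$, set
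$$z_l=\frac2{\beta\lambda}\,u\cdot\Gamma(y+s_l\beta u),\qquad w=e^{|u|^2/8}\prod_{l=1}^M(1-z_l).$$
Then $\mathbb E[z_l\mid u]=U(u)/\lambda$, $|z_l|\le\frac12$ and $\lambda z_l^2\le4|u|^2/A$. In particular, $w>0$.

For $k\ge1$ we have
$$\mathbb E[w^k\mid u]=\exp\Big(\frac{k|u|^2}8+\lambda\,\mathbb E\big[(1-z_1)^k-1\mid u\big]\Big).$$
For $k=1$ this equals $e^{|u|^2/8-U(u)}$, so $\mathbb Ew\ge ce^{-4a^2}$. For $k=8$ it is at most $\exp(|u|^2-8U(u)+C|u|^2/A)$. This is at most $e^{20a^2}$ when $A$ is large.

Let $F=(f(y+\beta u)-f(y))/\beta$, so that $|F|\le|u|$. Then
$$\mu:=\frac{\mathbb E[wF]}{\mathbb Ew}=\frac{(f,\pi)-f(y)}\beta .$$
From $t$ independent copies of $(w,F)$, form
$$T_t=\frac{\sum_iw_iF_i}{\sum_iw_i},\qquad L_t=\frac{\sum_iw_i(F_i-\mu)}{t\,\mathbb Ew},\qquad E_t=1-\frac{\sum_iw_i}{t\,\mathbb Ew}.$$
Since $(T_t-\mu)(1-E_t)=L_t$, we have
$$T_t-\mu=L_t+L_tE_t+(T_t-\mu)E_t^2 .$$

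The Marcinkiewicz–Zygmund inequality bounds $\|L_t\|_4$ and $\|E_t\|_8$ by $Ce^{Ca^2}t^{-1/2}$. Since the weights are positive,
$$\|T_t-\mu\|_4\le\big\|\max_i|F_i-\mu|\big\|_4\le Ce^{Ca^2}t^{1/4}.$$
Hence $\|T_t-\mu-L_t\|_2\le Ce^{Ca^2}t^{-3/4}$, and $\mathbb ET_t\to\mu$.

Subtract from $T_{2t}$ the average of the two values of $T_t$ formed from the two halves of the sample. The linear terms cancel, so this difference has $L^2$ norm at most $Ce^{Ca^2}t^{-3/4}$. Apply (1.2) to these differences with $t=2^i$ and $p_i=2^{-5i/4}$, and add an independent $T_1$. Multiplying by $\beta$ and adding $f(y)$ gives $W_y$.

*Step 2: the case $\beta\ge m^{-1/2}$.* Take $y=x_t$ with $t=\lceil C'\beta^{-2}\rceil$. Let $\Gamma=\nabla v_I$ for a random index $I$, and let $\Lambda=50/\beta$. For large $C'$, Lemma 4.1 gives $\mathbb Ee^{2Ca^2}\le2$, with $C$ as in (7.2). Thus $W=W_y$ has the required properties.

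*Step 3: the case $\beta<m^{-1/2}$.* Let $y_0=x_m$ and $y_{k+1}=y_k-\frac12\nabla V(y_k)$. Then $|y_k-x^*|\le(3/4)^k|y_0-x^*|$. The term $Y_k=f(y_{k+1})-f(y_k)$ costs $(k+2)m$ queries and has $L^2$ norm at most $C(3/4)^km^{-1/2}$.

If $\beta=0$, we use all these terms. If $\beta>0$, let $k_*$ be the first $k$ with $(3/4)^km^{-1/2}\le c'\beta$, where $c'\le1$ is a small constant. We keep $Y_k$ for $k<k_*$, and take as the last term $Y_{k_*}=W_y-f(y)$, with
$$y=y_{k_*},\qquad\Gamma=\nabla V,\qquad\Lambda=2+|\nabla V(y)|/\beta\le2+2a .$$
Here $a\le c'\sqrt m\,|x_m-x^*|$. By Lemma 4.1 and (7.2), the last term has $L^2$ norm at most $C\beta\le C(3/4)^{k_*}m^{-1/2}$. Its expected cost is at most $C(k_*+1)m$.

In both cases, compute the terms from independent runs and apply (1.2) with $p_k=(3/4)^k$. Adding an independent $f(y_0)$ gives an unbiased estimator $W$. It satisfies $\|W-f(x^*)\|_2\le Cm^{-1/2}$ and has expected cost at most $Cm$. ∎
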